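# Finding a Maximum Density Subgraph with O(log log n) Minimum Cost Flows

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m\ge1$ edges, and let $e(S)$ be the number of edges with both ends in $S\subseteq V$. The density of a nonempty set $S$ is $e(S)/|S|$. We study the problem of finding a set whose density is exactly the maximum, $D$.

We use standard facts about network flows [1] and continued fractions [13]. Arithmetic on integers of $O(\log n)$ bits is assumed to take constant time.

Goldberg [10] solves the problem with $O(\log n)$ minimum cut computations on networks with $n+2$ nodes and $O(n+m)$ arcs. We show that $O(\log\log n)$ minimum cost flow computations on networks of this size are enough. The reduction is deterministic, its numbers are polynomially bounded integers, and only arcs entering the sink have costs.

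Minimum cost flow is more general than minimum cut, and we claim nothing about reductions to minimum cut alone. However, the fastest known maximum flow algorithm, the randomized near-linear algorithm of Wice [19], is derived from a minimum cost flow algorithm and has the same stated bound. With this subroutine, our reduction improves the best time bound we know of for the exact problem by a factor of $\log n/\log\log n$.

Several alternatives to Goldberg's binary search are known. Gallo, Grigoriadis and Tarjan [9] carry out the whole search within the time bound of one preflow computation, $O(nm\log(n^2/m))$, but their method depends on that flow algorithm. Blumenstock [2] speeds up the search for $\lceil D\rceil$ when Dinitz's algorithm is used. Radzik's analysis of Newton's method [18] again gives $O(\log n)$ cuts. The problem can also be written as a flow problem with quadratic costs [8, 12]. This can be solved directly in time $m^{1+o(1)}$ [4], or by logarithmically many linear problems [15].

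Our algorithm extends to integer weights between $1$ and $W$ on edges and between $0$ and $W$ on nodes, with $O(\log W+\log\log n)$ flow computations. We also observe that for an unweighted graph with $D\ge\log n$, one minimum cost flow in a network with $O(m)$ nodes and arcs suffices.

The idea is as follows. One minimum cost flow can try $r$ guesses for $D$ at once if every vertex has $r$ parallel arcs to the sink, but this takes $rn$ arcs. A maximum flow for a guess close to $D$ lets us choose $2n/r$ weighted representatives, whose weight in any nearly optimal set is almost the size of that set. Only the representatives need parallel arcs. A better guess permits a larger $r$, so the number of known digits of $D$ grows geometrically. The exception is when $D$ is very close to a fraction with a small denominator, and we deal with this by a short separate search.

## 2. Network Construction

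For a function $a$ on $V$, write $a(S)=\sum_{v\in S}a_v$. Let $Q\ge1$ and $J\ge0$ be integers, and let $a,b$ be integer functions on $V$ with $b\ge0$. Call $j\in\{0,\dots,J\}$ *feasible* if

$$Q\,e(S)\le a(S)+j\,b(S)\qquad\text{for all } S\subseteq V. \tag{1}$$

If $j$ is feasible, so is every larger index.

The network $N(Q,a,b,J)$ is a variant of Goldberg's, with parallel arcs of increasing cost at the sink. Such arcs are the classical way to balance loads; see [1, 14]. Direct the edges of $G$ arbitrarily, let $o_v$ be the outdegree of $v$, and put $K=\max(0,-\min_v a_v)$. The nodes are $V\cup\{s,t\}$, and the arcs are:

| Arc | Capacity | Cost | Present for |
|---|---|---|---|
| $(u,v)$ | $Q$ | $0$ | each edge directed from $u$ to $v$ |
| $(s,v)$ | $Qo_v+K$ | $0$ | $v\in V$ |
| $(v,t)$ | $a_v+K$ | $0$ | $v\in V$ |
| $(v,t)$ | $b_v$ | $j$ | $b_v>0,\ 1\le j\le J$ |

Let $\Phi=Qm+K|V|$ be the total capacity leaving $s$. Exactly $o(S)-e(S)$ edges are directed from $S$ to $V-S$. Hence, if we keep only the arcs of cost at most $j$, the cut with source side $S\cup\{s\}$ has capacity

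$$
\begin{aligned}
&\big(\Phi-Qo(S)-K|S|\big)+Q\big(o(S)-e(S)\big)+\big(a(S)+K|S|+jb(S)\big)\\
&\qquad=\Phi+a(S)+jb(S)-Qe(S).
\end{aligned}
$$

So $j$ is feasible exactly when these arcs can carry a flow of value $\Phi$.

**THEOREM 1** Suppose that $J$ is feasible. In a minimum cost maximum flow of $N(Q,a,b,J)$, let $j$ be the largest cost of an arc with positive flow. Then $j$ is the least feasible index.

**PROOF** The flow has value $\Phi$, so $j$ is feasible. Suppose $j\ge1$, and let $v$ be the tail of an arc of cost $j$ with positive flow. Let $S$ be the set of vertices reachable from $v$ by residual arcs inside $V$. Every arc from $S$ to $t$ of cost less than $j$ is saturated, since otherwise the residual network would have a negative cycle. The flow from $S$ to $t$ therefore exceeds $a(S)+K|S|+(j-1)b(S)$.

The arcs from $S$ to $V-S$ are saturated, and those from $V-S$ to $S$ are empty. By conservation, the flow from $S$ to $t$ equals $Qe(S)+K|S|$. Thus $S$ violates (1) for $j-1$. ∎

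Taking $J=0$ and $a_v=P$ for all $v$ gives Goldberg's *test* of the guess $P/Q$. One maximum flow decides whether $D\le P/Q$. If the answer is no, a minimum cut gives a set of density greater than $P/Q$.

We now choose the representatives. Let $P/Q\ge D$ be in lowest terms, and define

$$\kappa(S)=P|S|-Q\,e(S)\ \ge 0.$$

**THEOREM 2** Let $P/Q\ge D$ be in lowest terms, and let $r$ be an integer with $1\le r\le Q$. With one maximum flow and $O(n+m)$ further time, we can find integers $0\le w_v\le n$, at most $2n/r$ of them nonzero, such that

$$\big|\,w(S)-|S|\,\big|\le r\,\kappa(S)\qquad\text{for all } S\subseteq V. \tag{2}$$

**PROOF** Take an integral maximum flow in the test of $P/Q$; here $K=0$. If the arc $(u,v)$ carries $f$ units, give $v$ a *share* $f$ of the edge and give $u$ the share $Q-f$. The *load* $x_v$ is the sum of the shares of $v$, as in the dual linear program of Charikar [3]. It equals the flow on $(v,t)$, so $x_v\le P$. Each edge inside $S$ contributes $Q$ to $x(S)$, and therefore

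$$\kappa(S)=\sum_{v\in S}(P-x_v)+\sum_{\substack{\{u,v\}\in E\\ u\in S,\ v\notin S}}(\text{share of } u \text{ in } \{u,v\}). \tag{3}$$

Let $F$ be the undirected graph on $V\cup\{t\}$ that contains the edges of $G$ in which both shares are positive, and an edge $\{v,t\}$ whenever $x_v<P$. All terms of (3) are nonnegative integers. Each edge of $F$ with exactly one end in $S$ corresponds to a different positive term. So there are at most $\kappa(S)$ such edges.

Let $Z$ be a component of $F$ that does not contain $t$. Then $x(Z)=P|Z|$. On the other hand, every edge of $G$ contributes either $0$ or $Q$ to $x(Z)$. Since $P$ and $Q$ are coprime, $Q$ divides $|Z|$. Hence there are at most $n/Q\le n/r$ such components.

We finish with a bottom-up grouping of the kind used to partition trees [7]. Take a rooted spanning tree of each component of $F$, with $t$ as the root of its own component. Put one token on each vertex of $V$ and work from the leaves upward. A nonroot vertex that holds $c$ tokens passes $c\bmod r$ of them to its parent and keeps the rest. A root in $V$ keeps all its tokens, and tokens that reach $t$ are discarded. Let $w_v$ be the number kept by $v$.

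A nonroot vertex with $w_v>0$ keeps at least $r$ tokens, so there are at most $n/r$ such vertices. There are also at most $n/r$ roots in $V$. Fewer than $r$ tokens cross any edge of $F$, and tokens enter or leave $S$ along at most $\kappa(S)$ edges. This proves (2). ∎

## 3. The Algorithm

We maintain an interval $[l,l+L]$ containing $D$, where $L$ is an integer power of two. Put $\varepsilon=1/(2n^2)$. We may stop as soon as $L\le\varepsilon$. Indeed, the test of the guess $l-L<D$ then returns a set of density greater than $D-1/n^2$. Two different densities differ by at least $1/n^2$, so this set is optimal.

The first interval comes from a standard pruning step; see, for example, [11]. Let $k$ be the largest minimum degree of a subgraph of $G$. It can be found in linear time [17], and $k/2\le D\le k$. Every vertex of an optimal set has at least $D$ neighbors in that set, or removing it would raise the density. So we may repeatedly delete vertices of degree less than $k/2$. The number $n'$ of remaining vertices satisfies

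$$n'k\le4m. \tag{4}$$

From now on we work in the remaining graph, keeping $n$ and $m$ as upper bounds on its size. Theorem 1, with $Q=1$, $a=0$, $b=1$ and $J=k$, gives $\lceil D\rceil$. By (4) the network has at most $5m+2n$ arcs. We set $l=\lceil D\rceil-1$ and $L=1$.

The interval is shortened by a procedure called *Narrow*. It finds a fraction $P/Q$ of least denominator in $[l+L,\,l+2L]$. It puts $\Gamma=2QL$ and takes $r$ to be the largest integer power of two, possibly less than $1$, with

$$r\le Q,\qquad \Gamma r^2\le1. \tag{5}$$

If $r<16$, Narrow tests $l+L/2$ and keeps the half of the interval that contains $D$.

If $r\ge16$, Narrow computes the weights $w$ of Theorem 2. For $0\le j\le r$ let $g_j=\Gamma(1-j/r)$. Narrow finds the least $j$ such that

$$\kappa(S)\ge g_j\,w(S)\qquad\text{for all } S\subseteq V. \tag{6}$$

Condition (6) holds for $j=r$. After multiplication by the integer $r/L$, it is condition (1) for the network $N(Qr/L,\,a,\,b,\,r)$, where

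$$a_v=Pr/L-2Qrw_v,\qquad b_v=2Qw_v.$$

So Theorem 1 gives $j$ with one minimum cost flow. Narrow then makes the assignments

$$l\leftarrow \frac PQ-\frac{2L(r-j+2)}{r},\qquad L\leftarrow\frac{8L}{r}.$$

**THEOREM 3** Narrow keeps $D$ in the interval and multiplies $L$ by $\min(1/2,\,8/r)$. It makes at most two flow computations, on networks with at most $m+4n$ arcs.

**PROOF** The case $r<16$ is immediate, so let $r\ge16$. At most $r\cdot 2n/r=2n$ arcs have positive cost, which gives the size bound.

Let $\tau=P-QD$. This is the minimum of $\kappa(S)/|S|$ over nonempty $S$, and $0\le\tau\le\Gamma$. By (5), for $0\le g\le\Gamma$ we have $rg<1$ and $rg\tau\le\Gamma/r$.

Apply (6) and (2) to a set $S$ of maximum density. We get

$$\tau|S|=\kappa(S)\ge g_jw(S)\ge g_j(1-r\tau)|S|,$$

so $\tau\ge g_j-\Gamma/r$.

If $j=0$, then $\tau\le g_j$. Otherwise put $g=g_{j-1}$. By the choice of $j$, some nonempty $S$ satisfies

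$$\kappa(S)<g\,w(S)\le g|S|+rg\,\kappa(S).$$

Hence $\tau(1-rg)<g$, and $\tau<g+\Gamma/r=g_j+2\Gamma/r$.

In both cases $g_j-\Gamma/r\le\tau\le g_j+2\Gamma/r$. So $D=(P-\tau)/Q$ lies in an interval of length $6L/r$ whose left end is the new value of $l$. ∎

Narrow can be slow when a fraction with a small denominator is close to $D$. The algorithm therefore works in *stages*. Each stage identifies the one fraction that can cause trouble and estimates its distance from $D$. Doubling searches around such fractions also occur in the search for a rational number by comparisons [16].

A stage begins with a power of two $h\ge8$ such that $\varepsilon<L\le h^{-18}$. Let $p/q$ be the last convergent of the continued fraction of $l$ with $q\le h^9$. It is in lowest terms, and $|l-p/q|\le1/(qh^9)$. The unknown distance $\delta=|D-p/q|$ is thus at most $1/(qh^9)+h^{-18}\le 2/(qh^9)$, which gives

$$\delta<h^{-8},\qquad q^2\delta\le2. \tag{7}$$

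Call an integer $i$ *close* if $p/q-h^{-i}<D\le p/q+h^{-i}$. Two tests decide whether $i$ is close. If $i$ is close, so is every smaller integer, and $8$ is close by (7). Let $I$ be the least integer with $2h^{-I}\le\varepsilon$; note that $I>18$. By doubling followed by binary search, we find the largest close $i$ in $\{8,\dots,I\}$ with $O(\log i)$ tests. This gives a new interval, which the stage then narrows.

The complete algorithm follows.

```
delete vertices of degree < k/2 until none remain;
l ← ⌈D⌉ − 1;  L ← 1;  h ← 8;          {one flow computation}
while L > max(ε, h^(−18)) do Narrow;
while L > ε do
  begin                                {one stage}
    p/q ← last convergent of l with q ≤ h^9;
    I ← least integer with 2h^(−I) ≤ ε;
    i ← largest close integer in {8, ..., I};
    l ← p/q − h^(−i);  L ← 2h^(−i);
    h ← h^⌊i/4⌋;
    while L > max(ε, h^(−18)) do Narrow;
  end;
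test the guess l − L;
return (the set given by the minimum cut)
```

By Theorem 3 and the definition of a close integer, the interval always contains $D$. The set returned therefore has maximum density.

## 4. The Running Time

We first bound the progress made by one call of Narrow.

**THEOREM 4** Let $\sigma\ge2$. Suppose that every fraction with denominator less than $\sigma$ is at distance more than $2\sigma L$ from $D$. Then Narrow multiplies $L$ by at most $\sigma^{-1/12}$.

**PROOF** Since $|P/Q-D|\le2L$, we have $Q\ge\sigma\ge2$. Choose integers $p_1,q_1$ with $Pq_1-p_1Q=1$ and $1\le q_1<Q$. Put $p_2=P-p_1$ and $q_2=Q-q_1$. Then

$$\frac{p_1}{q_1}=\frac PQ-\frac1{q_1Q},\qquad \frac{p_2}{q_2}=\frac PQ+\frac1{q_2Q}.$$

By the minimality of $Q$, these fractions lie outside $[l+L,\,l+2L]$, one on each side. With $q_0=\min(q_1,q_2)$, it follows that $L<2/(q_0Q)$.

If $q_0\ge\sigma$, this gives $QL<2/\sigma$. If $q_0<\sigma$, the hypothesis applies to the fraction with denominator $q_0$. It gives $1/(q_0Q)>2\sigma L-2L\ge\sigma L$, so $QL<1/\sigma$.

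In either case $\Gamma<4/\sigma$. Every power of two that is at most $\sqrt\sigma/2$ then satisfies (5), so $r\ge\sqrt\sigma/4$. By Theorem 3, $L$ is multiplied by at most

$$\min\left(\frac12,\frac{32}{\sqrt\sigma}\right)\le\left(\frac12\right)^{5/6}\left(\frac{32}{\sqrt\sigma}\right)^{1/6}=\sigma^{-1/12}.\qquad∎$$

**THEOREM 5** Let $C(x,y)\ge x+y$ bound the time needed to find an integral minimum cost maximum flow in a network with $O(x)$ nodes, $O(y)$ arcs, and integer capacities and costs bounded by a polynomial in $x$. The algorithm finds a maximum density subgraph of a simple unweighted graph with $O(\log\log n)$ flow computations, each on at most $n+2$ nodes and $5m+4n$ arcs. Its running time is

$$O\big(C(n,\,n+m)\log\log n\big).$$

**PROOF** Before the first stage there are one flow computation and at most $54$ calls of Narrow. We show that a stage with index $i$ makes $O(\log i)$ flow computations. This is clear if $i=I$, since such a stage does not call Narrow and is the last one.

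Consider a stage with $i<I$. Let $h$ be the value at its start, and let $h'=h^{\lfloor i/4\rfloor}$. Since $i$ is close and $i+1$ is not, we have, using (7),

$$h^{-i-1}\le\delta\le h^{-i},\qquad q\delta\le\sqrt{2\delta}\le\sqrt2\,h^{-i/2}. \tag{8}$$

*In every stage after the first, $q\ge h$.* To see this, suppose that another stage follows the present one, with fraction $p'/q'$ and distance $\delta'$. For $i\ge8$ we have $8\lfloor i/4\rfloor\ge i+1$. By (7) and (8),

$$\delta'<(h')^{-8}\le h^{-i-1}\le\delta.$$

So $p'/q'\ne p/q$, and $1/(qq')\le\delta+\delta'\le2\delta$. By (8), $q'\ge h^{i/2}/(2\sqrt2)\ge h^{i/4}\ge h'$, as claimed.

*For $2\le\sigma\le h^{i/8}$, only $p/q$ can violate the hypothesis of Theorem 4 during the stage.* At every call of Narrow we have $L\le2h^{-i}\le2h\delta$. Hence

$$q\sigma(\delta+2\sigma L)\le5h\sigma^2q\delta\le5\sqrt2\,h^{1-i/4}\le\frac{5\sqrt2}{8}<1.$$

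Any fraction other than $p/q$ with denominator less than $\sigma$ is at distance more than $1/(q\sigma)$ from $p/q$. Its distance from $D$ is therefore more than $1/(q\sigma)-\delta>2\sigma L$.

Now measure progress by $y=\log_h\big(\delta/(3L)\big)$, and put

$$z=\min\big(\max(1,y),\ i/8\big).$$

*Each call of Narrow increases $y$ by at least $z/12$.* There are three cases.

- If $y>1$, take $\sigma=h^z$. Then $\delta\ge3\sigma L$, so Theorem 4 applies.
- If $y\le1$ and the stage is not the first, then $z=1$. Take $\sigma=h$. Since $q\ge h$, Theorem 4 again applies.
- If $y\le1$ in the first stage, then $h=8$ and $z=1$. Narrow at least halves $L$, which increases $y$ by at least $1/3$.

Before the first call, $\delta/(3L)\ge1/(6h)$, so $y\ge-2$. After at most $36$ calls we have $y\ge1$. Each further call multiplies $y$ by at least $13/12$ until $y\ge i/8$, and this takes $O(\log i)$ calls. From then on each call adds at least $i/96$, so at most $384$ more calls give $y\ge4i$. At that point $L\le h^{-5i}\le(h')^{-18}$, and the stage is over. Thus the stage makes $O(\log i)$ flow computations.

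Let $i_1,i_2,\dots$ be the indices of the stages. A stage with index $i\ge8$ multiplies $\log h$ by $\lfloor i/4\rfloor\ge i^{1/4}$. At the start of a stage $h^{18}<2n^2$, and at its end $h'\le h^I\le4n^2h$. So $\log h=O(\log n)$ throughout. It follows that

$$\prod_j i_j^{1/4}=O(\log n),\qquad\text{and hence}\qquad\sum_j\log i_j=O(\log\log n).$$

It remains to check the sizes of the numbers. Narrow is called only when $\varepsilon<L\le1$. The interval $[l+L,\,l+2L]$ contains a multiple of $L$, so $r\le Q\le1/L<2n^2$. We have also seen that $h^I=n^{O(1)}$. Every value of $l$, and every guess, is an integer or one of the fractions $P/Q$, $p/q$, plus a dyadic fraction with denominator $n^{O(1)}$. Its absolute value is $O(n)$. So all capacities and costs are $n^{O(1)}$.

The fractions $P/Q$ and $p/q$ are found by the continued fraction algorithm in $O(\log n)$ steps. All other work takes $O(n+m)$ time per flow computation. ∎

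Wice [19, Theorem 2.1] gives a Las Vegas algorithm that finds an integral minimum cost flow on $x$ nodes and $y$ arcs, with integer data of magnitude at most $U$, in expected time $O((x+y)\log^c(x+U))$. Here $c$ is an absolute constant. With this algorithm, Theorem 5 gives a maximum density subgraph in expected time

$$O\big((n+m)\log^c n\,\log\log n\big),$$

whereas the reduction of [10] gives $O((n+m)\log^{c+1}n)$.

## 5. Generalization to weighted graphs

Suppose that each edge has an integer weight between $1$ and $W$, and each node has an integer weight between $0$ and $W$. Let $e(S)$ now denote the total weight of the edges and nodes of the subgraph induced by $S$. The density is still $e(S)/|S|$, as in [10], where the binary search takes $O(\log(nW))$ steps.

**THEOREM 6** With these weights, a maximum density subgraph can be found with $O(\log W+\log\log n)$ minimum cost flow computations. The networks have at most $n+2$ nodes, $O(n+m)$ arcs, and integer data bounded by a polynomial in $nW$.

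**PROOF** Give the arc of an edge of weight $\omega$ the capacity $Q\omega$. Let $o_v$ be the weight of $v$ plus the weights of the edges directed out of $v$, so that $\Phi=Qo(V)+K|V|$. The formula for the capacity of a cut and the proof of Theorem 1 are unchanged.

In Theorem 2, the two shares of an edge now add up to $Q\omega$, and the load of a vertex includes $Q$ times its own weight. Equation (3) still holds. Every edge and node contributes a multiple of $Q$ to the load of a component $Z$ that avoids $t$, so $Q$ still divides $|Z|$. Densities are still fractions with denominator at most $n$. Hence Narrow, the stages and their analysis apply once we have an interval of length $1$.

To find this interval, define $k$ from the underlying unweighted graph. Then $k/2\le D\le(k+1)W$. For a vertex of an optimal set, its own weight and the weights of its edges inside the set total at least $D$. So we may repeatedly delete vertices of degree less than $k/(2W)-1$. The number $n'$ of remaining vertices satisfies $n'k/W\le4m+2n$.

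Apply Theorem 1 with $Q=1$, $a=0$, $b_v=W^2$ and $J=\lceil(k+1)/W\rceil$. The network has $O(n+m)$ arcs, and the result is an interval of length $W^2$ containing $D$. Round this length up to a power of two, and halve it by $O(\log W)$ tests until it is $1$. ∎

## 6. Graphs of large density

We return to unweighted graphs. If the network may have more nodes, two known ingredients remove the search altogether when $D\ge\log n$. The first is that loads with the least sum of squares reveal a maximum density subgraph [8, 12]; see [6] for integer loads. The second is the counting network of Disser and Skutella [5, Lemma 1], which simplifies a construction of Zadeh [20].

With its costs adjusted, the counting network is as follows. $H_0$ is one arc $(s_0,t_0)$ of capacity $1$ and cost $1$. To obtain $H_i$ from $H_{i-1}$, add nodes $s_i,t_i$ and four arcs of capacity $2^{i-1}$. The arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$ cost $0$, and the arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$ cost $2^i$.

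For each integer $0\le x\le2^i$, the cheapest integral flow of value $x$ from $s_i$ to $t_i$ costs $x^2$. To check this, suppose that $z$ units pass through $H_{i-1}$. The two new free arcs carry $x+z\le2^i$ units in total, and the other two new arcs carry $x-z\ge0$. By induction the cost is at least $z^2+2^i(x-z)\ge x^2$. Equality is attained with $z=\min(x,\,2^i-x)$.

**THEOREM 7** A maximum density subgraph of a simple unweighted graph can be found with one minimum cost flow computation, on a network with $O(m+(m/D)\log n)$ nodes and arcs and polynomially bounded integer data. If $D\ge\log n$, and in particular if $m\ge n\log n$, the network has size $O(m)$ and the remaining work takes $O(n+m)$ time.

**PROOF** Prune $G$ as in Section 3. By (4), at most $4m/k\le4m/D$ vertices remain. Build the network of Section 2 with $Q=n^2$ and $K=0$, but join each vertex to $t$ only by its own copy of $H_i$, where $i=\lceil\log_2(Qn)\rceil$. Every possible load is less than $Qn$. So an integral minimum cost maximum flow gives integer shares that minimize $\sum_v x_v^2$.

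Let $v$ have the largest load, $\lambda$. Since $Qe(T)\le x(T)$ for every $T\subseteq V$, we have $QD\le\lambda$. Let $S$ be the set of vertices reachable from $v$, where we may leave a vertex along any edge in which it has a positive share. Moving one unit along such a path from $v$ to another vertex $u$ changes the sum of squares by $2(x_u-\lambda+1)$. Hence $x_u\ge\lambda-1$ for all $u\in S$.

No vertex of $S$ has a positive share in an edge leaving $S$. Therefore

$$Qe(S)=x(S)>(\lambda-1)|S|\ge(QD-1)|S|.$$

The density of $S$ exceeds $D-1/n^2$, so it equals $D$. ∎

## 7. Conclusion

A flow for one good guess shows how to concentrate the vertex count on a few representatives. This leaves room to try many further guesses in a network of linear size, and $O(\log\log n)$ minimum cost flows then determine a maximum density subgraph of an unweighted graph. We do not know whether a constant number of such flows suffices when $D<\log n$, or whether $O(\log\log n)$ minimum cuts can do the same work.
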